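\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}
\title{The polynomial-time threshold for selecting coefficient functions in the partially linear single-index varying-coefficient model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the nonzero coefficient functions can be if they are to be selected exactly when the index contains $n^{\alpha}$ active variables. The index covariates are uniform and independent of the other covariates, which are bounded. The errors are Gaussian. There is a fixed number of $r$-smooth coefficient functions, $r\ge2$, and at most $v$ of them besides the intercept are nonzero. Under the learning with errors assumption, the threshold for polynomial-time selection is $n^{-1/(4\kappa)+o(1)}$ for every $\alpha>0$. Here $\kappa\in[1,\infty]$ depends only on $v$ and on the quadratic relations among the covariates that multiply the functions. The threshold is attained by a procedure that discards the index covariates. Its exponent is $1/4$ if the candidate covariates have a joint density and $0$ if one of them is binary, and every rational number in between occurs for some design. We also find, unconditionally, the minimax exponent without computational restrictions for all $\alpha\ge1/(2r+1)$.
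\end{abstract}

\section{Introduction}

We observe $n$ independent copies of $(Y,U,X,Z)$ satisfying
\begin{equation}\label{model}
Y=\theta^{\T}U+g^{\T}(\beta^{\T}X)Z+\varepsilon ,
\end{equation}
where $U\in\R^d$, $X\in\R^p$ and $Z\in\R^q$ are covariates with $Z_1=1$. The vector $\theta$, the unit vector $\beta$ and the functions $g=(g_1,\ldots,g_q)^{\T}$ are unknown. The task is to recover the set $S$ of those $k\ge2$ for which $g_k$ is not zero.

Model \eqref{model} contains the varying-coefficient model of Hastie and Tibshirani (1993) \cite{HT}, the partially linear single-index model of Carroll et al.\ (1997) \cite{CFGW}, and the single-index varying-coefficient model of Xia and Li (1999) \cite{XL}. Feng and Xue (2013, 2015) \cite{FX13,FX15} studied penalized selection in the last of these. Han, Xue and Xie (2024) \cite{HXX} treated the full model by combining splines with the SCAD penalty of Fan and Li (2001) \cite{FL}. For functions with $r\ge2$ derivatives, their theorems allow any penalty level $\lambda\to0$ with $\lambda\gg n^{-r/(2r+1)}$, so their method works at the resolution $n^{-r/(2r+1)}\le n^{-2/5}$. They propose it as a computationally light method for high-dimensional data, but their theory keeps the dimensions and the functions fixed. We ask what resolution a feasible method can retain once the dimension of the index grows.

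Three lines of earlier work bear on this question. The first concerns detection. Ingster, Tsybakov and Verzelen (2010) \cite{ITV} showed that, when the error variance is known, the variance of the response reveals a linear signal above $n^{-1/4}$ in any dimension. Lin, Zhao and Liu (2018) \cite{LZL} found the corresponding boundary for a global test in single-index models. The second concerns random coefficients, which is what \eqref{model} has if $X$ is deleted. Regressing squared residuals on products of covariates goes back to Hildreth and Houck (1968) \cite{HH68}. Hermann and Holzmann (2021) \cite{HH} used this regression for consistent selection when the products are linearly independent, and showed that a binary covariate destroys identification. The third concerns computation. Song, Zadik and Bruna (2021) \cite{SZB}, building on Bruna et al.\ (2021) \cite{BRST}, derived the hardness of learning a periodic ridge function from lattice problems. Fan et al.\ (2018) \cite{FLWY} and Damian et al.\ (2024) \cite{DPLB} proved statistical query lower bounds for mixtures of regressions and for single-index models.

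In this paper $X$ is uniform on a cube, as in the simulations of \cite{HXX}, and is independent of the bounded vector $(U,Z)$. The error is Gaussian, $d$ and $q$ are fixed, $|S|\le v$, and $\beta$ has at most $\lceil n^{\alpha}\rceil$ nonzero entries. We prove three results.

First, we attach to $Z$ and $v$ a number $\kappa\in[1,\infty]$, and show that its possible values are exactly $\infty$ and the rationals $\kappa\ge1$. Second, we show that the threshold for polynomial-time selection is $n^{-1/(4\kappa)+o(1)}$, however small $\alpha>0$ is and however large $r$ is. The lower bound assumes the hardness of learning with errors (LWE), and it holds unconditionally for statistical query algorithms. Third, we find the threshold for unrestricted procedures when $\alpha\ge1/(2r+1)$.

The upper bound for $\kappa=1$ and the confounding caused by a binary covariate are essentially in \cite{HH}, and the idea of hiding an index in a periodic function comes from \cite{BRST,SZB}. To our knowledge, the optimality of discarding $X$, the exponents strictly between $0$ and $1/4$, and the way they enter the minimax threshold are new.

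Section 2 states the results. Section 3 describes the procedures that attain the upper bounds. Section 4 gives numerical values and an example. The conditions and all proofs are in the Appendix.

\section{Variable selection via second moments}

For a random variable $F$ write $\|F\|_2=(EF^2)^{1/2}$. We measure a coefficient function by $\|g_k\|=\|g_k(\beta^{\T}X)\|_2$, so that $S=\{k\ge2:\|g_k\|>0\}$. Fix $1\le v\le q-1$. Let $\mathcal P_n(\rho)$ be the set of models that satisfy conditions (C1)--(C4) of the Appendix and
\[
|S|\le v,\qquad \|g_k\|\ge\rho\quad\text{for all }k\in S .
\]
Throughout, $\rho=\rho_n\to0$. The error of a selector $\hat S$ is
\[
\Err_n(\hat S)=\sup_{P\in\mathcal P_n(\rho)}P(\hat S\ne S).
\]

Let $M=E\{g(\beta^{\T}X)g^{\T}(\beta^{\T}X)\}$. Since $X$ is independent of $Z$ and the error has variance one,
\[
E\{(Y-\theta^{\T}U)^2\mid Z\}=1+Z^{\T}MZ,\qquad M_{kk}=\|g_k\|^2 .
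\]
Thus the quadratic form $Z^{\T}MZ$ can be estimated without $X$. The next definition measures how well it determines $S$. For a positive semidefinite $q\times q$ matrix $M$, put $S(M)=\{k\ge2:M_{kk}>0\}$. For $0<t\le1$, let
\begin{align}
\mathcal M(t)&=\{M\succeq0:\ \tr M\le1,\ |S(M)|\le v,\ M_{kk}\ge t\text{ for }k\in S(M)\},\nonumber\\
\Delta(t)&=\min\{\|Z^{\T}(M-M')Z\|_2:\ M,M'\in\mathcal M(t),\ S(M)\ne S(M')\}.\label{Delta}
\end{align}
The minimum is over a nonempty finite union of compact sets, and $\Delta$ is nondecreasing. A symmetric matrix $Q$ is called a \emph{relation} if $Z^{\T}QZ=0$ almost surely.

\begin{theorem}\label{th1}
Suppose that {\rm(C2)} holds. Either $\Delta(t)\asymp t^{\kappa}$ on $(0,1]$ for a rational number $\kappa\ge1$, or $\Delta$ vanishes near zero, in which case we put $\kappa=\infty$. The value of $\kappa$ depends only on $v$ and the space of relations. Moreover:
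\begin{itemize}
\item[\rm(i)] If every relation has $Q_{kk}=0$ for all $k\ge2$, then $\kappa=1$. This holds if $(Z_2,\ldots,Z_q)$ has a density.
\item[\rm(ii)] If some $Z_k$ takes exactly two values, then $\kappa=\infty$. The same is true if $v=q-1$ and the hypothesis of {\rm(i)} fails.
\item[\rm(iii)] Every rational number greater than $1$ equals $\kappa$ for some $q$, $v$ and some $Z$ satisfying {\rm(C2)}.
\end{itemize}
\end{theorem}

We use the convention $1/\infty=0$. A \emph{polynomial-time selector} is a randomized circuit of size $n^{O(1)}$ that reads the data truncated to $n^{O(1)}$ binary digits. This includes every randomized polynomial-time algorithm. A \emph{statistical query selector}, in the sense of Kearns (1998) \cite{K}, adaptively chooses functions $\psi$ of one observation with values in $[-1,1]$. For each it receives an arbitrary number within $n^{-1/2}$ of $E\psi$, and its error is the worst case over such answers.

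\begin{theorem}\label{th2}
Suppose that {\rm(C1)--(C4)} hold, with any $\alpha>0$ and $r\ge2$.
\begin{itemize}
\item[\rm(i)] If $\kappa<\infty$ and $n^{1/(4\kappa)}\rho\to\infty$, then the polynomial-time selector of Section 3, which does not use $X$, has $\Err_n\to0$.
\end{itemize}
Suppose instead that $\rho\le n^{-\zeta}$ for some $\zeta>1/(4\kappa)$, or that $n^{1/4}\rho\to0$.
\begin{itemize}
\item[\rm(ii)] Under the LWE assumption {\rm(C5)}, every polynomial-time selector has $\liminf\Err_n\ge1/2$.
\item[\rm(iii)] Without {\rm(C5)}, there is $c>0$ such that every statistical query selector making at most $\exp(n^{c})$ queries has $\liminf\Err_n\ge1/2$.
\end{itemize}
\end{theorem}

To compare this with unrestricted procedures, define
\begin{equation}\label{zetastar}
\zeta^*=\begin{cases}
\dfrac{1-\alpha}{2},&0<\alpha\le1/2,\\[2mm]
\dfrac1{4\kappa}+\Big(1-\dfrac1\kappa\Big)\dfrac{1-\alpha}{2},&1/2<\alpha<1,\\[2mm]
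\dfrac1{4\kappa},&\alpha\ge1 .
\end{cases}
\end{equation}

\begin{theorem}\label{th3}
Suppose that {\rm(C1)--(C4)} hold and $\rho=n^{-\zeta}$ with $\zeta>0$.
\begin{itemize}
\item[\rm(i)] If $\zeta<\min\{\zeta^*,r/(2r+1)\}$, then some selector has $\Err_n\to0$.
\item[\rm(ii)] If $\zeta>\zeta^*$, then every selector has $\liminf\Err_n\ge1/2$.
\end{itemize}
In particular, $\zeta^*$ is the minimax exponent for all $\alpha\ge1/(2r+1)$.
\end{theorem}

\begin{remark}
For $\alpha\le1/(2r+1)$, exhaustive search attains the resolution $n^{-r/(2r+1)}$ of \cite{HXX} up to a factor $n^{o(1)}$. Under (C5), no polynomial-time method goes below $n^{-1/4}$, whatever its penalty, initial value or tuning rule. The two thresholds differ by a power of $n$ exactly when $\alpha<1/2$, or when $\alpha<1$ and $\kappa>1$.
\end{remark}

\begin{remark}
These are worst-case statements with a growing index, so they do not contradict the fixed-dimensional theorems of \cite{HXX}. In the hard models all coefficient functions tend to zero. We make no claim for a subclass in which, say, a monotone function of fixed size reveals the index. We also do not determine the unrestricted exponent for $\alpha<1/(2r+1)$.
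\end{remark}

\section{Algorithm}

The selector takes as input $\rho$, a number $B\ge\rho^2$, and a set $S^\circ\subset\{2,\ldots,q\}$ of variables already selected. In Theorem \ref{th2} we use $S^\circ=\emptyset$ and $B=qL^2$, where $L$ is the bound in (C3).

\medskip
\noindent\textbf{Step 1}\quad Regress $Y$ on $(U,Z)$ by least squares. Let $\hat\theta$ be the coefficient of $U$, and put $R_i=Y_i-\hat\theta^{\T}U_i$.

\smallskip
\noindent\textbf{Step 2}\quad Find $\hat M$ that minimizes $n^{-1}\sum_{i=1}^n(R_i^2-1-Z_i^{\T}MZ_i)^2$, up to an additive error $1/n$, over
\[
\mathcal C=\{M\succeq0:\ \tr M\le B,\ |S^\circ\cup S(M)|\le v,\ M_{kk}\ge\rho^2\text{ for }k\in S(M)\setminus S^\circ\}.
\]

\noindent\textbf{Step 3}\quad Return $\hat S=S^\circ\cup S(\hat M)$.

\medskip
In these steps the subscript $i$ labels observations. Step 2 consists of at most $2^q$ convex programs of fixed size, one for each possible output. Their coefficients are computed in $O(n)$ arithmetic operations. Neither $\kappa$ nor the law of $(U,Z)$ has to be known.

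For Theorem \ref{th3} with $\alpha<1$, we first run an exhaustive search that makes $B$ small. For a small constant $\eta>0$, put
\[
\zeta_0=\min\{(1-\alpha)/2,\ r/(2r+1)\},\qquad\delta_n=n^{-\zeta_0+\eta}.
\]

\noindent\textbf{Step 0}\quad On the first half of the sample, compute the estimates $\hat G_k(X)$ of $g_k(\beta^{\T}X)$ given by Lemma \ref{pilot}. Let $S^\circ=\{k\ge2:\|\hat G_k(X)\|_2>\delta_n\}$, where the norm is over a new copy of $X$. If $\rho>2\delta_n$, return $S^\circ$. Otherwise apply Steps 1--3 to the second half, with $B=4q\delta_n^2$ and with the response $Y-\sum_{k\in\{1\}\cup S^\circ}\hat G_k(X)Z_k$.

\section{Numerical illustration}

\subsection{Values of the exponents}

Table 1 evaluates Theorems \ref{th2} and \ref{th3}. An entry $\zeta$ stands for the threshold $n^{-\zeta+o(1)}$, so larger entries are better. The entries are valid for every $r\ge2$.

\begin{table}[h]
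\centering
\caption{Selection exponents under (C1)--(C4)}
\medskip
\begin{tabular}{cccccc}
\toprule
&Polynomial time, under (C5)&\multicolumn{4}{c}{Unrestricted}\\
\cmidrule(lr){2-2}\cmidrule(lr){3-6}
$\kappa$&any $\alpha>0$&$\alpha=1/5$&$\alpha=1/2$&$\alpha=3/4$&$\alpha\ge1$\\
\midrule
$1$&$1/4$&$2/5$&$1/4$&$1/4$&$1/4$\\
$2$&$1/8$&$2/5$&$1/4$&$3/16$&$1/8$\\
$\infty$&$0$&$2/5$&$1/4$&$1/8$&$0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A randomized trial}

Let $q=2$ and let $Z_2$ be a randomized dose, so that $g_2$ is the treatment effect. With two dose levels, $\kappa=\infty$. Under (C5), no polynomial-time method then detects all effects of size $n^{-0.01}$, even if the index has only $n^{0.01}$ variables. The reason is easy to see for $Z_2=\pm1$. A rapidly oscillating cosine in $g_2$ gives $(Y,Z)$ nearly the same law as the same cosine in $g_1$, and the two can be told apart only by finding the index.

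With three dose levels, $1$, $Z_2$ and $Z_2^2$ are linearly independent and $\kappa=1$. Effects above $n^{-1/4}$ are then detected in polynomial time. For $1/(2r+1)\le\alpha\le1/2$, the third level does not change the unrestricted exponent, so the gain in the exponent is purely computational.

\appendix
\section*{Appendix. Proof of theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. We use the following conditions.

\medskip
(C1)\quad $X$ is uniform on $[-1/2,1/2]^p$, $\varepsilon\sim N(0,1)$, and $X$, $(U,Z)$, $\varepsilon$ are independent.

(C2)\quad The law of $(U,Z)$ is fixed and has bounded support. Its matrix of second moments is positive definite, and $Z_1=1$.

(C3)\quad For a fixed $L>0$ and a fixed integer $r\ge2$, we have $\|\theta\|\le L$, and each $g_k$ is in $C^r(\R)$ with $\sup_u|g_k^{(j)}(u)|\le L$ for $0\le j\le r$.

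(C4)\quad $\beta$ is a unit vector with at most $s=\lceil n^{\alpha}\rceil$ nonzero entries, where $\alpha>0$ is fixed and $s\le p\le n^{O(1)}$.

(C5)\quad For every $A>0$ there are integers $m=m_\ell$ with $\ell^A\le m\le\ell^{O(1)}$, and integer random variables $\nu=\nu_\ell$, with two properties. First, $P(|\nu|>m\ell^{-A})$ decays faster than every power of $\ell$. Second, draw $b$ once, uniformly from $\{0,1\}^{\ell}$. Every family of circuits of size $\ell^{O(1)}$ has advantage $o(1)$ in distinguishing independent pairs $(a,\ b^{\T}a+\nu\bmod m)$ from independent uniform elements of $\mathbb Z_m^{\ell}\times\mathbb Z_m$. In each pair, $a$ is uniform on $\mathbb Z_m^\ell$ and independent of $\nu$.

\begin{remark}
Condition (C5) is used only in Theorem \ref{th2}(ii). It is the LWE assumption of Regev (2009) \cite{R}, with a binary secret and an inverse-polynomial noise rate. Brakerski et al.\ (2013) \cite{BLPRS} reduced the ordinary form of LWE to the binary form. No sign convention is needed in (C4), because $(\beta,g)$ and $(-\beta,g(-\,\cdot))$ give the same law and the same $S$. On a cube the index density need not be bounded away from zero, as \cite{HXX} assume. This is why we weight the norm of $g_k$ by the design.
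\end{remark}

The first two lemmas give the upper bounds.

\begin{lemma}\label{moment}
Assume {\rm(C2)}. Let the data be independent copies of $Y=\theta^{\T}U+H^{\T}Z+\varepsilon$, where $H$, $(U,Z)$ and $\varepsilon\sim N(0,1)$ are independent, $|H_k|\le2L$ for all $k$, and $M=E(HH^{\T})\in\mathcal C$. If $\sqrt n\,B\,\Delta(\rho^2/(qB))\to\infty$, then Steps 1--3 return $S^\circ\cup S(M)$ with probability tending to one, uniformly over these models.
\end{lemma}

\begin{proof}
All stochastic bounds below are uniform. The variable $(H-EH)^{\T}Z+\varepsilon$ has mean zero and bounded variance given $(U,Z)$, so $\hat\theta-\theta=O_p(n^{-1/2})$. Write $F_M=Z^{\T}MZ$. By Chebyshev's inequality, the empirical mean of $(R^2-1-F_M)Z_kZ_l$ is $O_p(n^{-1/2})$ for all $k,l$.

On the finite-dimensional space of quadratic forms in $Z$, the empirical norm $\|\cdot\|_n$ is within a factor $2$ of $\|\cdot\|_2$ with probability tending to one. Hence the empirical projection $\hat F$ of $R^2-1$ on this space satisfies $\|\hat F-F_M\|_n=O_p(n^{-1/2})$. The criterion of Step 2 at $M'$ equals $\|\hat F-F_{M'}\|_n^2$ plus a term free of $M'$. Therefore
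\begin{equation}\label{close}
\|F_{\hat M}-F_M\|_2=O_p(n^{-1/2}).
\end{equation}
Add $\rho^2$ to the diagonal entries of $M$ and $\hat M$ indexed by $S^\circ$, and divide both matrices by $qB$. The results lie in $\mathcal M(\rho^2/(qB))$, with active sets $S^\circ\cup S(M)$ and $\hat S$. If these sets differ, then $\|F_{\hat M}-F_M\|_2\ge qB\,\Delta(\rho^2/(qB))$. By \eqref{close}, this has probability $o(1)$.
\end{proof}

\begin{lemma}\label{pilot}
Assume {\rm(C1)--(C4)} with $\alpha<1$, and fix $\eta>0$. There are estimators $\hat G_k$ with $|\hat G_k|\le L$ such that $\sum_k\|\hat G_k(X)-g_k(\beta^{\T}X)\|_2^2\le\delta_n^2$ with probability tending to one, uniformly.
\end{lemma}

\begin{proof}
Take $n^{-1}$-nets of the parameter sets of $\theta$ and $\beta$. Their logarithmic cardinality is at most $Cs\log n$. Take an $n^{-r/(2r+1)}$-net of the function class in (C3) for the supremum norm on $[-\sqrt{\log n},\sqrt{\log n}]$. On a unit interval this class has $\epsilon$-entropy at most $C\epsilon^{-1/r}$ \cite{KT}, so this net has logarithmic cardinality at most $Cn^{1/(2r+1)}\sqrt{\log n}$. The nets generate a set $\mathcal N$ of uniformly bounded regression functions with $\log|\mathcal N|=o(n\delta_n^2)$.

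Let $f$ be the true regression function. Hoeffding's inequality gives $P(|\beta^{\T}X|>\sqrt{\log n})\le2n^{-2}$, so some $f^*\in\mathcal N$ has $\|f^*-f\|_2=o(\delta_n)$. Let $\Lambda(h)$ be the residual sum of squares of $h$ minus that of $f$, and let $\hat f$ minimize $\Lambda$ over $\mathcal N$. We have
\begin{gather*}
E|\Lambda(f^*)|\le n\|f^*-f\|_2^2+2\sqrt n\,\|f^*-f\|_2=o(n\delta_n^2),\\
Ee^{-\Lambda(h)/4}=\big(Ee^{-(h-f)^2/8}\big)^n\le e^{-cn\|h-f\|_2^2}.
\end{gather*}
Markov's inequality and a union bound give $\|\hat f-f\|_2=o_p(\delta_n)$. Let $\hat G_k(X)$ be the coefficient of $Z_k$ in $\hat f$. Conditioning on $X$ and using (C2) gives $\|\hat f-f\|_2^2\ge c\sum_k\|\hat G_k(X)-g_k(\beta^{\T}X)\|_2^2$.
\end{proof}

The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) \cite{LNS}. Since all coefficients are functions of one index, the matching law must be carried by a smooth curve.

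\begin{lemma}\label{curve}
For every integer $D\ge1$ there is a $C^\infty$ map $\gamma:\R\to\R^q$ of period one such that, for $T$ uniform on $[0,1]$, the vector $\gamma(T)$ has the same moments of degree at most $D$ as $N(0,I_q)$.
\end{lemma}

\begin{proof}
Let $\mu(x)$ be the vector of monomials of degrees $1,\ldots,D$ in $x\in\R^q$, and let $\bar\mu$ be its Gaussian mean. Then $\bar\mu$ is interior to the convex hull of $\mu(\R^q)$. Otherwise a separating hyperplane would give a nonzero, nonnegative polynomial with Gaussian mean zero. Hence $\bar\mu$ is interior to the convex hull of finitely many points $\mu(x_i)$.

Choose a smooth curve $\gamma_0$ of period one that rests at each $x_i$ on some nondegenerate interval. Put $\mu_0=\int_0^1\mu(\gamma_0(t))\,dt$. For small $\epsilon>0$ there are probability weights $w_i$ with $(\bar\mu-\epsilon\mu_0)/(1-\epsilon)=\sum_iw_i\mu(x_i)$. To obtain $\gamma$, traverse $\gamma_0$ in time $\epsilon$ and prolong the rest at $x_i$ by $(1-\epsilon)w_i$.
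\end{proof}

We now construct the hard models. Call a sequence $\tau=\tau_n$ \emph{admissible} if, for some $\eta>0$,
\begin{equation}\label{adm}
2\rho^2\le\tau^2\le n^{-2\eta}\ \text{ for large }n,\qquad\sqrt n\,\tau^2\Delta(2\rho^2/\tau^2)\to0 .
\end{equation}
Given such a sequence, let $M_0,M_1$ attain the minimum in \eqref{Delta} at $t=2\rho^2/\tau^2$, and put $S_j=S(M_j)$. Thus $S_0\ne S_1$. Take $\gamma$ from Lemma \ref{curve} with $D\ge\max(2,1/\eta)$, and define
\[
h_j=\tau M_j^{1/2}\gamma\quad(j=0,1),\qquad \omega=n^{\min\{\alpha/2,\ \eta/(2r)\}} .
\]
Then $\omega^2\le s$ and $\tau\omega^r\to0$. Consequently, for large $n$, every function $u\mapsto h_j(\omega'u+u_0)$ with $0<\omega'\le\omega$ satisfies (C3). Its $k$th component vanishes for $k\notin\{1\}\cup S_j$.

Let $Q_j$ be the law of $(Y,U,X,Z)$ when $Y=h_j^{\T}(T)Z+\varepsilon$, with $T$ uniform on $[0,1]$ and independent of everything else. Under $Q_j$ the vector $X$ carries no information.

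\begin{lemma}\label{pair}
If $\tau$ is admissible, then $\TV(Q_0,Q_1)=o(n^{-1/2})$ and $\TV(Q_0^n,Q_1^n)\to0$.
\end{lemma}

\begin{proof}
Let $Q_j'$ be obtained from $Q_j$ by replacing $\gamma(T)$ with an independent $N(0,I_q)$ vector. Let $\varphi$ be the standard normal density. The Taylor polynomial of degree $D$ in $x$ approximates $\varphi(\cdot-x)$ in $L^1(\R)$ with error at most $C|x|^{D+1}$. Given $Z$, this polynomial has the same mean under the two mixing laws. Hence $\TV(Q_j,Q_j')\le C\tau^{D+1}=o(1/n)$.

Under $Q_j'$, the response given the covariates is $N(0,1+\tau^2Z^{\T}M_jZ)$. The Kullback--Leibler divergence between $N(0,x)$ and $N(0,y)$ is at most $(x-y)^2/2$ for $x,y\ge1$. So the divergence between $Q_0'$ and $Q_1'$ is at most $\tau^4\Delta^2(2\rho^2/\tau^2)=o(1/n)$. Both claims follow from Pinsker's inequality and the triangle inequality.
\end{proof}

Let $\mathcal B=\{\pm s^{-1/2}\}^s\times\{0\}^{p-s}$. For $\beta\in\mathcal B$, let $P_{j,\beta}$ be the law of one observation from \eqref{model} with $\theta=0$ and $g(u)=h_j(\omega u)$. Put
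\[
\chi_j(\beta,\beta')=\int\frac{dP_{j,\beta}}{dQ_j}\,\frac{dP_{j,\beta'}}{dQ_j}\,dQ_j-1 .
\]

\begin{lemma}\label{orth}
Let $\tau$ be admissible and $n$ large. Then $P_{j,\beta}\in\mathcal P_n(\rho)$, with active set $S_j$. For all $\beta,\beta'\in\mathcal B$ we have $\chi_j(\beta,\beta')\le C\tau^2$. If $|\beta^{\T}\beta'|\le1/2$, then $|\chi_j(\beta,\beta')|\le Ce^{-c\omega^2}$.
\end{lemma}

\begin{proof}
Suppose that $|\beta^{\T}\beta'|\le1/2$. Among the first $s$ coordinates, the two vectors agree in at least $s/4$ and disagree in at least $s/4$. So for integers $(l,l')\ne(0,0)$, the vector $l\beta+l'\beta'$ has at least $s/4$ coordinates of modulus at least $s^{-1/2}$. Since $|\sin(\pi x)/(\pi x)|\le e^{-c\min(x^2,1)}$ and $\omega^2\le s$,
\[
\big|E\exp\{2\pi\mathrm i\,\omega(l\beta+l'\beta')^{\T}X\}\big|\le e^{-c\omega^2}.
\]
Summing the Fourier series of a smooth function $K$ on $\R^2/\mathbb Z^2$ gives
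\begin{equation}\label{equi}
\Big|EK(\omega\beta^{\T}X,\omega\beta'^{\T}X)-\iint K\Big|\le C\|K\|_{C^4}\,e^{-c\omega^2}.
\end{equation}
If $K$ depends only on its first argument, the same proof applies to every $\beta\in\mathcal B$. Hence $E(\gamma\gamma^{\T})(\omega\beta^{\T}X)\succeq I_q/2$ for large $n$. It follows that $\|g_k\|^2\ge\tau^2(M_j)_{kk}/2\ge\rho^2$ for $k\in S_j$, which proves the first claim.

Now write $x_t=h_j^{\T}(t)Z$ and take
\[
K(t,t')=E\int\frac{\varphi(y-x_t)\,\varphi(y-x_{t'})}{\int_0^1\varphi(y-x_u)\,du}\,dy .
\]
Then $1+\chi_j(\beta,\beta')=EK(\omega\beta^{\T}X,\omega\beta'^{\T}X)$ and $\iint K=1$. We have $\int_0^1x_u\,du=0$ and $|x_u|\le C\tau$. By Jensen's inequality, the denominator is therefore at least $\varphi(y)e^{-C\tau^2}$. This gives
\[
K(t,t')\le e^{C\tau^2}Ee^{x_tx_{t'}}\le1+C\tau^2 .
\]
Differentiating in $t$ or $t'$ only multiplies the numerator by a polynomial in $y$ with bounded coefficients. So $\|K\|_{C^4}\le C$, and \eqref{equi} proves the last claim.
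\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
The square of the objective in \eqref{Delta} is a polynomial in the entries of $M$ and $M'$, and the constraints are semialgebraic. By the Tarski--Seidenberg theorem, $\Delta$ is semialgebraic. A semialgebraic function on $(0,1]$ either vanishes near zero or is asymptotic to $ct^{\kappa}$ with $c\ne0$ and $\kappa$ rational \cite{BCR,DM}. The pair $M=te_2e_2^{\T}$, $M'=0$ shows that $\Delta(t)\le Ct$, so $\kappa\ge1$. Monotonicity extends $\Delta(t)\asymp t^\kappa$ to $(0,1]$.

All norms on a finite-dimensional space are equivalent. Hence, for symmetric $A$,
\begin{equation}\label{quot}
\|Z^{\T}AZ\|_2\asymp\min\{\|A-Q\|:\ Q\text{ is a relation}\},
\end{equation}
where the matrix norm is the largest modulus of an entry. So $\kappa$ depends only on $v$ and the relations.

(i) If $M,M'\in\mathcal M(t)$ have different active sets, then $|M_{kk}-M'_{kk}|\ge t$ for some $k\ge2$. By \eqref{quot}, $\Delta(t)\ge ct$. If $(Z_2,\ldots,Z_q)$ has a density, the only relation is zero.

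(ii) In both cases there are a set $S\subset\{2,\ldots,q\}$ with $|S|\le v$, an index $k\in S$, and a relation $Q$ supported on $\{1\}\cup S$ with $Q_{kk}=1$. For a two-valued $Z_k$ take $S=\{k\}$, and in the second case take $S=\{2,\ldots,q\}$. Let $J$ be the diagonal projection on the coordinates in $(\{1\}\cup S)\setminus\{k\}$. For large $C$, the matrix $Q+CJ$ is positive definite on $\{1\}\cup S$. It defines the same quadratic form in $Z$ as $CJ$, and has a different active set. Rescaling shows that $\Delta(t)=0$ for small $t$.

(iii) Fractional exponents are known to arise in error bounds for semidefinite systems; see Sturm (2000) \cite{St}. We build a design with any prescribed exponent. Write the target value as $\kappa_0=1+i/j$ with positive integers $i,j$. Put $N=j+1+2i$, $v=N+1$ and $q=2v+1$.

\smallskip
\textbf{Step 1}: The design.
Let $\xi,w$ be uniform on $[0,1]$, let $y_3,\ldots,y_v$ be uniform on $[-1,1]$, and put
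\[
y_1=\pm(2\xi+\xi^2w^2)^{1/2},\qquad y_2=\pm\,\xi(1-w^{2j+2})^{1/2}.
\]
The two signs are fair, and the signs and the uniform variables are all independent. Let $\pi_1,\ldots,\pi_v$ be the Lagrange polynomials of degree $N$ for the nodes $w_a=(a-1)/v$. Define $V_a=\xi\pi_a(w)$, so that $\sum_aV_a=\xi$. Define $W_1,\ldots,W_v$ by the invertible linear system
\[
\sum_aW_a=y_1,\qquad\sum_aaW_a=y_2,\qquad W_a=y_a\quad(a\ge3).
\]
The components of $Z=(1,V_1,\ldots,V_v,W_1,\ldots,W_v)^{\T}$ are bounded and linearly independent. So (C2) holds with, for example, an independent uniform $U$. We index matrices by these components.

\smallskip
\textbf{Step 2}: The relations.
Write a relation $Q$ as a quadratic form in $(1,V,y)$. Changing the sign of any one $y_a$ preserves the joint law, so all cross terms containing $y_a$ vanish. The coefficient of $y_a^2$ vanishes for $a\ge3$, because $y_a^2$ is nonconstant and independent of the other variables. Let $-\lambda$ and $-\mu$ be the coefficients of $y_1^2$ and $y_2^2$. Comparing powers of $\xi$ gives
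\begin{equation}\label{rel}
\begin{gathered}
Q_{1,V_a}=\lambda,\qquad Q_{W_a,W_b}=-(\lambda+\mu ab),\\
\sum_{a,b}Q_{V_a,V_b}\pi_a(x)\pi_b(x)=\lambda x^2+\mu(1-x^{2j+2})\quad\text{for all }x\in\R .
\end{gathered}
\end{equation}
In particular, $Q_{V_a,V_a}=\lambda w_a^2+\mu(1-w_a^{2j+2})$, where $w_a<1$.

\smallskip
\textbf{Step 3}: The bound $\Delta(t)\ge ct^{\kappa_0}$.
Let $M,M'\in\mathcal M(t)$ have active sets $S\ne S'$, and put $\delta=\|Z^{\T}(M-M')Z\|_2$. We may assume that $\delta\le c_0t$ for a small constant $c_0$. By \eqref{quot}, $M-M'=Q+O(\delta)$ for a relation $Q$. Some diagonal entry of $M-M'$ other than the first has modulus at least $t$. Hence
\begin{equation}\label{big}
|\lambda|+|\mu|\ge ct .
\end{equation}

Suppose that some $V_a$ or $W_a$ lies outside $S\cup S'$. Then its row of $Q$ is $O(\delta)$, and \eqref{rel} gives $|\lambda|+|\mu|=O(\delta)$. This contradicts \eqref{big} when $c_0$ is small. Since $|S|,|S'|\le v$, the sets $S$ and $S'$ therefore partition the $2v$ variables.

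Suppose next that both sets meet the $W$ block. Then $\lambda+\mu ab=O(\delta)$ whenever $W_a\in S$ and $W_b\in S'$. As $v\ge3$, two such pairs have different products $ab$, which again contradicts \eqref{big}. So, after exchanging $M$ and $M'$ if necessary, $S$ is the $V$ block and $S'$ is the $W$ block.

The $V$ rows of $M$ now equal those of $Q$ up to $O(\delta)$. Since $w_1=0$, we have $M_{V_1,V_1}=\mu+O(\delta)$, and hence $t/2\le\mu\le2$. The inequality $M_{1,V_1}^2\le M_{1,1}M_{V_1,V_1}$ gives $|\lambda|\le C\sqrt\mu$. Positivity of $M$ and \eqref{rel} give, for $x\ge1$,
\[
0\le\sum_{a,b}M_{V_a,V_b}\pi_a(x)\pi_b(x)\le C\sqrt\mu\,x^2+\mu-\mu x^{2j+2}+C\delta x^{2N}.
\]
Take $x=C_1\mu^{-1/(4j)}$ with $C_1$ large. The first two terms on the right then sum to at most $\mu x^{2j+2}/2$. Since $2N-(2j+2)=4i$, we obtain
\[
\delta\ge c\mu x^{-4i}\ge c\mu^{1+i/j}\ge ct^{\kappa_0}.
\]

\textbf{Step 4}: The bound $\Delta(t)\le Ct^{\kappa_0}$.
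The polynomial
\[
P(x)=\sqrt t\,x^2-tx^{2j+2}+t^{\kappa_0}x^{2N}
\]
is nonnegative on $\R$. Indeed, the first term dominates the second when $x^{2j}\le t^{-1/2}$, and the third dominates it otherwise. So $P$ is a sum of squares of polynomials of degree at most $N$. That is, $P=\sum_{a,b}G_{ab}\pi_a\pi_b$ with $G\succeq0$, and $G_{aa}=P(w_a)\le2$. Consider the quadratic forms
\[
F=\Big(1+\sqrt t\sum_aV_a\Big)^2+V^{\T}GV,\qquad F'=1+\sqrt t\Big(\sum_aW_a\Big)^2+t\Big(\sum_aaW_a\Big)^2 .
\]
Their matrices are positive semidefinite with traces at most $C$. Their active sets are the $V$ block and the $W$ block, and all active diagonal entries are at least $t$. Substitution gives $F-F'=t^{\kappa_0}\xi^2w^{2N}$. Hence $\Delta(t/C)\le t^{\kappa_0}$, and $\kappa=\kappa_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
(i) Apply Lemma \ref{moment} with $H=g(\beta^{\T}X)$, $S^\circ=\emptyset$ and $B=qL^2$. Its hypothesis reduces to $\sqrt n\rho^{2\kappa}\to\infty$.

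For (ii) and (iii) we need an admissible $\tau$. If $n^{1/4}\rho\to0$, take $\tau=\sqrt2\rho$. If $\rho\le n^{-\zeta}$ with $\zeta>1/(4\kappa)$, take $\tau=n^{-\eta}$ with $\eta<\zeta$ small. The last expression in \eqref{adm} is then eventually zero if $\kappa=\infty$. Otherwise it is $O(n^{1/2+2\eta(\kappa-1)-2\kappa\zeta})=o(1)$.

(ii) Suppose that a polynomial-time selector has $\Err_n\le1/2-\epsilon$ for some $\epsilon>0$ and infinitely many $n$. Put $\ell=\lfloor\omega^2\rfloor$, so that $\ell\le s$ and $n=\ell^{O(1)}$. Choose $A$ in (C5) so that $\sqrt n\,\ell^{1-A}\to0$.

We define a test on $n$ pairs $(a,a')\in\{0,\ldots,m-1\}^{\ell}\times\{0,\ldots,m-1\}$. Draw $j$ uniformly from $\{0,1\}$. For each pair, draw $(U,Z)$, $\varepsilon$ and uniform variables $u_0,\ldots,u_p$ on $[0,1)$, all independently. Set
\[
X_l=\frac{a_l+u_l}{m}-\frac12\quad(l\le\ell),\qquad X_l=u_l-\frac12\quad(l>\ell),
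\]
\[
T=\frac{a'+u_0}{m},\qquad Y=h_j^{\T}(T)Z+\varepsilon .
\]
Run the selector on these $n$ observations, and accept if it returns $S_j$.

If the pairs are uniform, the data have law $Q_j^n$. Since $S_0\ne S_1$, Lemma \ref{pair} shows that the test accepts with probability at most $1/2+o(1)$.

Now let $a'=b^{\T}a+\nu\bmod m$. With probability $1-o(1)$, we have $b\ne0$ and $|\nu|\le m\ell^{-A}$ in all $n$ pairs. On this event, in each pair,
\[
T=b^{\T}X+\|b\|^2/2+O(\ell^{1-A})\pmod 1 .
\]
Consider the model with $\theta=0$, $\beta=b/\|b\|$ and $g(u)=h_j(\|b\|u+\|b\|^2/2)$. We have $\|b\|\le\omega$, and $b^{\T}X$ is exactly uniform modulo one. So $\|g_k\|^2=\tau^2(M_j)_{kk}$, and this model lies in $\mathcal P_n(\rho)$ with active set $S_j$.

The generated covariates have the law required by (C1) and (C2). Given everything except the errors $\varepsilon$, the vector of generated responses is Gaussian with identity covariance. Its mean is within $C\sqrt n\,\ell^{1-A}=o(1)$ of the mean under this model. The generated data are therefore within $o(1)$ in total variation of a sample from the model. So the test accepts with probability at least $1/2+\epsilon-o(1)$.

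It remains to make the test a circuit. We may compute $h_j^{\T}(T)Z$ to accuracy $O(1/n)$ from a table of polynomial size, since this changes the law of the data by $O(n^{-1/2})$ in total variation. The truncated data then depend on polynomially many digits of the auxiliary variables. These variables are independent of the input, so by averaging they can be fixed without reducing the advantage. We obtain circuits of size $\ell^{O(1)}$ with advantage at least $\epsilon-o(1)$ for infinitely many $\ell$. This contradicts (C5).

(iii) We use the correlation argument of Blum et al.\ (1994) \cite{BFJKMR} and Sz\"or\'enyi (2009) \cite{Sz}. For independent uniform $\beta,\beta'\in\mathcal B$, Hoeffding's inequality gives
\begin{equation}\label{hoef}
P(|\beta^{\T}\beta'|>1/2)\le2e^{-s/8}.
\end{equation}
Since $\omega^2\le s$, for small $c_1>0$ there is a set $\mathcal B'\subset\mathcal B$ of $\lfloor e^{c_1\omega^2}\rfloor$ vectors whose pairwise inner products are at most $1/2$ in modulus. Decrease $c_1$ if necessary. By Lemma \ref{orth}, the Gram matrix in $L^2(Q_j)$ of the functions $dP_{j,\beta}/dQ_j-1$, $\beta\in\mathcal B'$, then has operator norm at most $2$. So every query $\psi$ satisfies
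\[
\sum_{\beta\in\mathcal B'}(E_{P_{j,\beta}}\psi-E_{Q_j}\psi)^2\le2 .
\]
At most $8n$ of these differences exceed $n^{-1/2}/2$ in modulus. By Lemma \ref{pair}, $E_{Q_0}\psi$ is a valid answer under $P_{j,\beta}$ for all the other $\beta$.

Let the answer be $E_{Q_0}\psi$ whenever this is valid, and the true mean otherwise. Fix the random bits of the selector, and consider its run on the answers $E_{Q_0}\psi$. The output of this run is wrong for at least one $j$. If the run makes at most $\exp(n^c)$ queries, it coincides with the run under $P_{j,\beta}$ for all but $8n\exp(n^c)$ vectors $\beta$. For small $c$ this number is $o(|\mathcal B'|)$. Averaging over $j$, $\beta$ and the random bits gives $\Err_n\ge1/2-o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
(i) For $\alpha\ge1$ the claim follows from Theorem \ref{th2}(i). Let $\alpha<1$, and condition on a first half of the sample for which the bound of Lemma \ref{pilot} holds. Then $S^\circ\subset S$, and $\|g_k\|\le2\delta_n$ for $k\notin\{1\}\cup S^\circ$. If $\zeta<\zeta_0$, take $\eta<\zeta_0-\zeta$. Then $\rho>2\delta_n$ for large $n$, and so $S^\circ=S$.

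In the remaining case, $\alpha>1/2$, $\kappa<\infty$ and $\zeta_0=(1-\alpha)/2\le\zeta<\zeta^*$. The adjusted responses in the second half satisfy the model of Lemma \ref{moment}, with
\[
H_k=g_k(\beta^{\T}X)-\hat G_k(X)\,1\{k\in\{1\}\cup S^\circ\}.
\]
Each $\|H_k\|_2$ is at most $2\delta_n$. Hence $M=E(HH^{\T})$ lies in $\mathcal C$ with $B=4q\delta_n^2\ge\rho^2$, and $S^\circ\cup S(M)=S$. Finally,
\[
\sqrt n\,B\,\Delta\big(\rho^2/(qB)\big)\asymp\sqrt n\,\delta_n^{2-2\kappa}\rho^{2\kappa}=n^{2\kappa(\zeta^*-\zeta)-2\eta(\kappa-1)} .
\]
This tends to infinity for small $\eta$, so Lemma \ref{moment} applies.

(ii) We first find an admissible $\tau$ with $n\tau^2=o(s)$. If $\alpha\le1/2$, then $\zeta>(1-\alpha)/2\ge1/4$, and $\tau=\sqrt2\rho$ has both properties. If $\alpha>1/2$, take $\tau=n^{-(1-\alpha)_+/2-\eta}$ with $\eta$ small. Then $n\tau^2=o(s)$, and $\rho=o(\tau)$ because $\zeta>\zeta^*\ge(1-\alpha)_+/2$. The last expression in \eqref{adm} is eventually zero if $\kappa=\infty$. Otherwise it is $O(n^{2\kappa(\zeta^*-\zeta)+2\eta(\kappa-1)})=o(1)$.

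Let $\bar P_j$ be the average of $P_{j,\beta}^n$ over $\beta\in\mathcal B$. By Lemma \ref{orth} and \eqref{hoef},
\[
\int\Big(\frac{d\bar P_j}{dQ_j^n}\Big)^2dQ_j^n=E\{1+\chi_j(\beta,\beta')\}^n\le(1+Ce^{-c\omega^2})^n+2e^{-s/8+Cn\tau^2}\to1 .
\]
Thus $\TV(\bar P_j,Q_j^n)\to0$, and Lemma \ref{pair} gives $\TV(\bar P_0,\bar P_1)\to0$. The measures $\bar P_0$ and $\bar P_1$ are mixtures of models in $\mathcal P_n(\rho)$ with the different active sets $S_0$ and $S_1$. Every selector therefore has $\Err_n\ge1/2-o(1)$.
\end{proof}

\end{document}
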